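# The Time to Belief Clustering over Balanced Signed Networks: One Dissenter versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attraction–repulsion model of Shi, Proutiere, Johansson, Baras and Johansson, bounded beliefs on a network of two hostile factions cluster at opposite extremes when repulsion is strong. Those authors suggest that a small faction makes clustering faster. We determine the worst-case clustering time on $n$ nodes, up to logarithmic factors in the exponent, for every size of the smaller faction. Throughout, each faction is connected and the two ends of a link are equally likely to update. Suppose that the attraction weight is not $1/2$, that repulsion is sufficiently strong, that every link is selected with probability at least $n^{-4}$, and that the initial beliefs span at least half of the belief interval. For a minority of one, the expected time is polynomial in $n$. For every minority size from two to $n/2$, the worst case lies between $e^{\Omega(n)}$ and $e^{O(n\log^2 n)}$. This lower bound uses unequal interaction rates. When each node picks a uniformly random neighbor, we construct a planar network with a minority of three that needs time $e^{\Omega(\sqrt n)}$ from suitable initial beliefs, for every attraction weight in $(0,1)$ and every positive repulsion.

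## 1 Introduction

### 1.1 Motivation

A strongly balanced network consists of two factions, with friendship inside each and hostility between them (Cartwright and Harary 1956). Shi et al. (2016) studied a model in which randomly chosen friends attract each other, enemies repel each other, and beliefs are confined to an interval. Their Theorem 4 shows that under strong repulsion the factions almost surely converge to opposite ends of the interval.

The proof waits for a *separation event*, in which all beliefs of one faction lie above all beliefs of the other. A small faction has fewer beliefs to line up. The authors therefore suggest, informally, that small subgroups speed up the clustering of the whole network. They relate this to minority influence in social psychology (see Moscovici et al. 1969).

The theorem gives no rate. We ask how far it can be made quantitative, and whether a small minority guarantees a short wait.

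### 1.2 Related Work

The closest work is Shi et al. (2016), from which we take the model and the idea of separation. Shi et al. (2019) survey attracting and repelling dynamics on signed networks. Cisneros-Velarde et al. (2019) prove almost sure polarization in a related "boomerang" model. Their proof also waits for a prescribed sequence of interactions, and they leave the transient time as an open direction. We know of no earlier superpolynomial lower bound on the clustering time in the model of Shi et al., and of no polynomial upper bound for a lone dissenter.

Long transients are familiar for binary opinions, for example in voter models with opposing news sources (Bhat and Redner 2020) and Ising models on clustered networks (Baldassarri et al. 2023). In our examples there is no external source. The delay comes from two or three ordinary nodes.

We use three standard tools: the drift method of Hajek (1982), correctors for fast variables as in Kushner (1984), and exponentially weighted energies as in Davies (1987).

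### 1.3 Contribution

We assume connected factions and equal update probabilities at the two ends of a link. Let $m$ be the size of the smaller faction, $\alpha$ the attraction weight and $\beta$ the repulsion strength.

- **Upper bounds (Theorem 1).** Let $\alpha\ne1/2$ and $\beta\ge15$. With link probabilities and initial spread at least inverse polynomial, the expected time is $n^{O(1)}$ for $m=1$. It is $n^{O(m)}$ on complete networks and $e^{O(n\log^2n)}$ in general.
- **Two dissenters (Theorem 2).** For large $\beta$ and every $2\le m\le n/2$, there are a network, interaction rates and initial beliefs for which clustering takes time $e^{\Omega(n)}$.
- **Uniform selection (Theorem 3).** For all $\alpha\in(0,1)$ and $\beta>0$, a network with $m=3$ takes time $e^{\Omega(\sqrt n)}$ from suitable initial beliefs, under the selection rule used in the simulations of Shi et al.

So a small minority does guarantee fast clustering if it is a single node, or if the network is complete. In general the worst case for a minority of two is almost as bad as for factions of equal size.

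### 1.4 Paper Organization

Section 2 presents the model. Section 3 states the upper bounds, and Section 4 gives the two constructions. Section 5 concludes. Proofs are in the Appendix.

### Notation and Terminology

We write $y^+=\max\{y,0\}$. The letter $C$ denotes a large constant that depends only on the update parameters and may change from line to line. Subscripted constants are fixed within each proof. The $\sigma$-algebra $\mathcal F_k$ contains the history up to time $k$.

## 2 Bounded Beliefs over Balanced Networks

### 2.1 Network and Interactions

Let $\mathsf G=(\mathsf V,\mathsf E)$ be a connected graph with $n\ge3$ nodes, partitioned into a *minority* $\mathsf V_1$ and a *majority* $\mathsf V_2$, with $1\le m=|\mathsf V_1|\le n/2$. Links inside a part are positive, and links between the parts are negative. Both parts induce connected subgraphs.

At each step a uniformly random node $i$ picks $j$ with probability $p_{ij}$, where $j$ is a neighbor of $i$ or $i$ itself. In the latter case nothing happens. Thus the link $\{i,j\}$ is selected with probability $\mu_{ij}=(p_{ij}+p_{ji})/n$. We assume that $\mu_*=\min_{\{i,j\}\in\mathsf E}\mu_{ij}$ is positive.

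Beliefs lie in $[-1,1]$, and $\mathscr P$ is the projection onto this interval. When $i$ *moves* along the link $\{i,j\}$, its belief becomes

$$
(1-\alpha)x_i+\alpha x_j\quad\text{(positive link)},\qquad \mathscr P\big(x_i+\beta(x_i-x_j)\big)\quad\text{(negative link)}.
$$

Only the initiator moves with probability $a$, only its partner with probability $b$, and both move simultaneously with probability $c=1-a-b$. This is the asymmetric constrained model of Shi et al. (2016, Section 5).

**Assumption 1.** Throughout, $\alpha\in(0,1)$, $\beta>0$, $a=b>0$ and $c>0$.

A given end of the selected link moves with probability $q=a+c\ge1/2$. We put $\kappa=\min\{\alpha,1-\alpha\}$ and $\nu=2\alpha(1-\alpha)$. The *spread* is $\mathfrak X(k)=\max_ix_i(k)-\min_ix_i(k)$.

### 2.2 Clustering Time

**Definition 1.** The *clustering time* $T$ is the first time at which all beliefs of one faction are at least $1/2$ and all beliefs of the other are at most $-1/2$.

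Once this condition holds, it holds forever.

## 3 When Clustering Is Fast

**Theorem 1.** Let $\alpha\neq1/2$, $\beta\ge15$ and $\mathfrak X(0)>0$. Then

$$
\mathbb E\{T\}\le (n/\mu_*)^{C\Theta}\,\log\frac{4}{\mathfrak X(0)},
$$

where

(i) $\Theta=1$ if $m=1$;

(ii) $\Theta=m$ if $\mathsf G$ is complete;

(iii) $\Theta=n\log n$ in general.

Parts (ii) and (iii) are quantitative forms of the separation argument of Shi et al. Part (i) needs a different idea, because a lone dissenter may be surrounded by enemies on both sides. We compare two trajectories that differ in one move. The difference between them grows too fast for the dissenter to remain surrounded in both.

## 4 When Clustering Is Slow

### 4.1 A Minority of Two

Enemies cannot move a belief that lies exactly on a boundary. A lone dissenter that reaches a boundary therefore stays there.

Now give the dissenter $v$ a friend $w$ who has no enemies. The friend never quite reaches the boundary, so it pulls $v$ slightly off it. Enemies sitting exactly on that boundary then throw $v$ back. As a result $v$ spends most of its time between two wings of the majority, and it drives them apart.

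**Construction.** Let $N=\lfloor(n-m)/4\rfloor$. The majority has two *wings*, labeled $s=\pm1$. Each wing consists of a *core* and a *fringe* of $N$ nodes each. A *bridge* path joins a node of one core to a node of the other, through the at most three remaining majority nodes. The minority consists of $v$, $w$ and $m-2$ further nodes. The links and their weights $\omega$ are as follows, where $f$ and $K$ are constants chosen in Appendix C.

| Link | Sign | Weight |
|---|---|---|
| $v$ to each fringe node | $-$ | $1/N$ |
| each fringe node to each core node of its wing | $+$ | $1/N^2$ |
| any two nodes of the same core | $+$ | $K/N^2$ |
| bridge links | $+$ | $1/N^2$ |
| $v$ to $w$ | $+$ | $f$ |
| $v$ to each further minority node | $+$ | $1/m$ |

The total weight is at most $\Omega=K+f+6$. Set $p_{ij}=\omega_{ij}/(2\Omega)$ for $i\ne j$, and put the remaining probability on $p_{ii}$. Then $\mu_{ij}=\omega_{ij}/(\Omega n)$, so $\mu_*\ge n^{-4}$ for large $n$. Initially all nodes of wing $s$ hold the belief $s$, and all other nodes hold $0$.

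**Theorem 2 (Two Dissenters).** Let $\beta\ge\kappa^{-115}$. The constants $f$ and $K$ can be chosen so that the following holds for all $n\ge C$ and $2\le m\le n/2$. With probability at least $1-e^{-n/C}$, at every time $k\le e^{n/C}$, at least $n/40$ majority nodes hold the belief $1$ and at least $n/40$ hold the belief $-1$. In particular, $T>e^{n/C}$ on this event.

We have not optimized the threshold on $\beta$.

Let $T^*(n,m)$ be the supremum of $\mathbb E\{T\}$ over networks with $\mu_*\ge n^{-4}$ and initial beliefs with $\mathfrak X(0)\ge1$. Theorems 1 and 2 together give the following.

**Corollary 1.** Let $\alpha\ne1/2$ and $\beta\ge\kappa^{-115}$. For all large $n$,

$$
T^*(n,1)\le n^C,\qquad e^{n/C}\le T^*(n,m)\le e^{Cn\log^2n}\quad(2\le m\le n/2).
$$

### 4.2 Uniform Neighbor Selection

With one more dissenter, a long delay needs neither tuned rates nor strong repulsion.

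**Construction.** The majority is a path on $n-3$ nodes, cut in the middle into wings $s=\pm1$ whose sizes differ by at most one. The minority is a path $v_{1},w,v_{-1}$. The node $v_s$ is an enemy of every node of wing $s$, and $w$ has no enemies. This graph is planar and has $2n-5$ links. Each node picks a uniformly random neighbor. Initially wing $s$ holds $s$, the node $v_s$ holds $-s$, and $w$ holds $0$.

**Theorem 3 (Uniform Selection).** Let $\alpha\in(0,1)$, $\beta>0$ and $n\ge C$. With probability at least $1-e^{-\sqrt n/C}$, at every time $k\le e^{\sqrt n/C}$ and for both $s$, all but $C\sqrt n$ nodes of wing $s$ are within $e^{-\sqrt n/C}$ of $s$. In particular, $T>e^{\sqrt n/C}$ on this event.

Theorem 3 covers the parameters simulated by Shi et al., namely $\alpha=a=b=c=1/3$ and $\beta=0.2$.

**Remark 1.** The theorem of Shi et al. excludes a null set of initial beliefs. Our lower bounds are not confined to a null set. Over a fixed horizon there are finitely many sequences of moves, and each acts continuously. The bounds on $T$ therefore persist in a neighborhood of the stated initial beliefs, although this neighborhood may be very small.

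## 5 Conclusions

Under strong repulsion and the other assumptions of Corollary 1, the worst-case clustering time is polynomial for one dissenter and $\exp(n^{1+o(1)})$ for every larger minority. The clustering theorem of Shi et al. thus admits no general subexponential rate, even for minorities of two.

These are worst-case statements, and we make no claim about random initial beliefs. It remains open whether two dissenters can cause an exponential delay under weak repulsion or under uniform selection. The factor $\log^2n$ in Corollary 1 also remains to be settled.

## Appendix: Proofs of Statements

### A. Preliminaries

We use four elementary facts.

**(A1)** If a positive link with end values $y,y'$ is selected, the expected change of $y^2+y'^2$ is $-q\nu(y-y')^2$. This follows from

$$((1-\alpha)y+\alpha y')^2=(1-\alpha)y^2+\alpha y'^2-\alpha(1-\alpha)(y-y')^2 .$$

**(A2)** If $\alpha\ne1/2$, then $\mathfrak X(k+1)\ge\kappa_0\mathfrak X(k)$, where $\kappa_0=\min\{|1-2\alpha|,\frac{1-\alpha}{1+\alpha}\}$. Indeed, negative updates never reduce the spread. A positive update is a linear map that fixes constant vectors, and its inverse has $\ell^\infty$ norm at most $1/\kappa_0$.

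**(A3)** If $\min_{\mathsf V_1}x\ge\max_{\mathsf V_2}x$, then from that time on the left side never decreases and the right side never increases.

**(A4)** Let $d_i=1-sx_i\in[0,2]$ be the distance to the boundary $s$. Positive moves act on $d$ as they do on $x$. A negative move replaces $d_i$ by the projection of $d_i+\beta(d_i-d_j)$ onto $[0,2]$. The new value is at most $(1+\beta)d_i$. It is $0$ if $\beta\ge1$ and $d_j\ge2d_i$.

The next lemma is a form of the drift bound of Hajek (1982).

**Lemma 1.** Let $Y_k$ be adapted, let $\sigma$ be a stopping time, and let $Y_0\le y_0<y_1$. Suppose that $Y_{k+1}-Y_k\le B$ for $k<\sigma$. Suppose that whenever $k<\sigma$ and $Y_k\ge y_0$, there is $D\ge Y_{k+1}-Y_k$ with

$$|D|\le B,\qquad \mathbb E\{D\mid\mathcal F_k\}\le-\vartheta\,\mathbb E\{D^2\mid\mathcal F_k\},$$

where $\vartheta>0$. Then, with $\lambda=\min\{\vartheta,1/B\}$,

$$\mathbb P(\sigma\le t,\ Y_\sigma>y_1)\le(t+1)e^{-\lambda(y_1-y_0-B)}.$$

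*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E\{e^{\lambda D}\mid\mathcal F_k\}\le1$. Hence $\mathbb E\{e^{\lambda Y_{k\wedge\sigma}}\}$ grows by at most $e^{\lambda(y_0+B)}$ per step. Apply Markov's inequality. $\square$

In both constructions, links are selected with probabilities proportional to weights $\omega_e$. For a one-step quantity $D$ that vanishes on idle steps, write

$$\langle D\rangle=\sum_e\omega_e\,\mathbb E\{D\mid\mathcal F_k,\ e\text{ is selected}\},\qquad \mathcal LY=\langle Y_{k+1}-Y_k\rangle .$$

The drift condition of Lemma 1 is then $\langle D\rangle\le-\vartheta\langle D^2\rangle$. The *rate* of an event is $\langle\cdot\rangle$ applied to its indicator.

### B. Proof of Theorem 1

Call a state *separated* if $\min_{\mathsf V_1}x\ge\max_{\mathsf V_2}x$, after replacing $x$ by $-x$ if necessary. Its *gap* is $\min_{\mathsf V_1}x-\max_{\mathsf V_2}x$, and its *margin* is $\min_{\mathsf V_1}x-\min_{\mathsf V_2}x$.

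**Lemma 2.** Let $\beta\ge1$. From a separated state with margin $\gamma>0$, we have $\mathbb E\{T\}\le(n/\mu_*)^C\log(4/\gamma)$.

*Proof.* Suppose first that the gap $g$ is positive and that clustering has not occurred. The two factions are treated alike, so assume that $l=\min_{\mathsf V_1}x<1/2$. Fix $l'=\min\{1,l+g\}$, and note that $l'-l\ge g/4$. Put $u_i=(l'-x_i)^+$ for $i\in\mathsf V_1$.

By (A3), every later negative move of $i$ sets $u_i$ to zero. A positive move replaces $u_i$ by at most the corresponding convex combination. If $i_0\in\mathsf V_1$ has an enemy, the Cauchy–Schwarz inequality along paths gives

$$\sum_iu_i^2\le n^2\Big(u_{i_0}^2+\sum_{\{i,j\}\in\mathsf E,\ i,j\in\mathsf V_1}(u_i-u_j)^2\Big).$$

By (A1), $\mathbb E\sum_iu_i^2$ contracts by a factor $1-\mu_*/(Cn^2)$ per step. After $Cn^3/\mu_*$ steps, with probability at least $3/4$, all $u_i$ are at most $(l'-l)/2$. The gap has then grown by a factor of at least $9/8$. The gap never decreases and never exceeds $2$, so

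$$\mathbb E\{T\}\le Cn^3\mu_*^{-1}\log(4/g).$$

In general, root a spanning tree of $\mathsf V_2$ at a node of least belief, and list its nodes with parents before children. Wait until each nonroot node, in this order, has moved toward its parent. This takes a time $\tau$ with $\mathbb E\{\tau\}\le2n/\mu_*$.

With $l$ the initial minimum over $\mathsf V_1$, the numbers $l-x_j$, $j\in\mathsf V_2$, are nonnegative. Each loses at most a factor $\kappa$ per step, and a moving child receives at least $\kappa$ times its parent's number. So the gap at time $\tau$ is at least $\kappa^\tau\gamma$, and the first case applies. $\square$

It now suffices to find $t$ and $1/p$, both at most $(n/\mu_*)^{C\Theta}$, with the following property.

> $(*)$ From any state of spread $X>0$, with probability at least $p$, a separated state of margin at least $\kappa_0^tX/4$ is reached within $t$ steps.

Indeed, repeat trials of length $t$. The index $r$ of the first successful trial has mean at most $1/p$. By (A2), the resulting margin is at least $\kappa_0^{rt}\mathfrak X(0)/4$. Lemma 2 then gives the theorem.

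**Parts (ii) and (iii).** There are $i\in\mathsf V_1$ and $j\in\mathsf V_2$ with $|x_i-x_j|\ge X/2$, say $x_i>x_j$. Any prescribed sequence of $t$ one-sided moves has probability at least $(a\mu_*)^t$.

For (iii), take spanning trees of the two factions rooted at $i$ and $j$. Going outward from the roots, let each node move toward its parent $\lceil C\log n\rceil$ times. Every node then lies within $X/8$ of its root. The state is separated with margin at least $X/4$.

For (ii), let each other minority node move toward $i$ a constant number of times, until it is within $X/4$ of $x_i$. Then let each minority node move once away from $j$. It rises by at least $\beta X/4\ge X$ or reaches $1$. The state is separated with margin at least $X/2$.

**Part (i).** Let $\mathsf V_1=\{v\}$. The margin of a separated state now equals its spread, so by (A2) we only need to reach separation. In a state that is not separated, $x_v$ lies strictly between the least and greatest majority beliefs. Start from such a state.

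*Step 1: a negative link with a noticeable difference is selected.* Let $y(k)$ follow the same selections as $x(k)$ but ignore all negative updates. Let $\bar y$ be its average over $\mathsf V_2$. Since $a=b$, the process $\bar y-x_v(0)$ is a martingale, and it is bounded by $X$ in absolute value.

Some positive link has difference at least $X/n$. The first step therefore has variance at least $\zeta^2X^2$, where $\zeta^2=a\alpha^2\mu_*n^{-4}$. For every $k\ge1$ it follows that

$$\mathbb P\big(|\bar y(k)-x_v(0)|\ge\zeta X/2\big)\ge3\zeta^2/4 .$$

By (A1) and connectivity, $\mathbb E\sum_{j\in\mathsf V_2}(y_j-\bar y)^2$ contracts by a factor $1-\mu_*/(Cn^2)$ per step. Take $t_1=\lceil Cn^2\mu_*^{-1}\log(n/\zeta)\rceil$. By Markov's inequality, with probability at least $\zeta^2/2$, the numbers $y_j(t_1)-x_v(0)$, $j\in\mathsf V_2$, have a common sign and absolute value at least $\zeta X/4$.

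Put $\gamma_0=\zeta X/(8\beta t_1)$. As long as every selected negative link has difference below $\gamma_0$, we have $\|x-y\|_\infty\le\zeta X/8$, and the spread is at most $2X$. So with probability at least $\zeta^2/2$, within $t_1$ steps, one of two things happens. Either separation occurs, or a negative link $\{v,j\}$ with $|x_v-x_j|\ge\gamma_0$ is selected while the spread is at most $2X$.

*Step 2: escape.* Call a selection of a negative link *large* if its difference is at least $\mathfrak X/\beta$, where $\mathfrak X$ is the current spread. At a large selection, $v$ moves alone with probability $a$, and this gives separation. A negative update that is not large, and does not give separation, at most doubles the spread.

Suppose that the selection found in Step 1 is not large. Consider its two outcomes "only $j$ moves" and "both move", and run both copies with the same later randomness. Label them $x$ and $x'$ so that

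$$x'_v\le x_v,\qquad x'_i\ge x_i\quad(i\in\mathsf V_2).$$

All updates preserve these inequalities.

Suppose that neither copy is separated or meets a large selection during the next $h$ negative selections. Then the belief of $v$ is never projected. So $x_v-x_v'$ starts at no less than $\gamma_0$, and each move of $v$ multiplies it by at least $1+\beta\ge16$. On the other hand,

$$x_v-x_v'<\max_{\mathsf V_2}x-\min_{\mathsf V_2}x'\le\max_{\mathsf V_2}x-\min_{\mathsf V_2}x\le2^{h+2}X .$$

If $v$ moves at least $h/2$ times, this gives $4^h\gamma_0\le2^{h+2}X$. That is false for $h=\lceil\log_2(8X/\gamma_0)\rceil$.

Since $q\ge1/2$, the node $v$ moves at least $h/2$ times with probability at least $1/2$. The $h$ selections occur within $4h/\mu_*$ steps with probability at least $3/4$. So with probability at least $1/4$, one of the copies is separated or meets a large selection within that time.

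Each copy is the true outcome with probability at least $\min\{a,c\}$. Hence separation follows with probability at least $a\min\{a,c\}/4$. Together with Step 1, this proves $(*)$ with $t,1/p\le(n/\mu_*)^C$. $\square$

### C. Proof of Theorem 2

Fix a wing $s$ and use the distances $d_i$ of (A4). We assume nothing about the other wing. Call a fringe node of wing $s$ *pinned* if $d_i=0$, and let $Z$ be the number of pinned nodes.

Choose an integer $r\ge4$ with $(1-\alpha/2)^r\le1/4$. Put $M=(1+\beta)^r$ and $\varepsilon=1/(2M)<1/10$.

**Step 1: the dissenter is seldom near the boundary.**

**Lemma 3.** There are constants $f,\eta,L>0$, independent of $n$, $m$ and $K$, and adapted processes $\chi\ge0$ and $I\in\{0,1\}$ with the following properties.

(a) $\chi(0)=0$, and the increments of $\chi$ are at most $61$ in absolute value.

(b) If $I=0$, then $d_v\ge4\eta$ and $\chi\le L$.

(c) If $Z\ge N/4$, then $\mathcal L\chi\le\varepsilon-I$.

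*Proof.* We keep an integer *level* $\ell\ge0$ and a *phase*, which is mixed, reset or boosted. We start at level $0$ in the mixed phase and update as follows. Other events change nothing.

| Event | If mixed | If reset | If boosted |
|---|---|---|---|
| $v$ moves away from a pinned node | becomes boosted | no change | becomes reset |
| any other move of $v$ not along $\{v,w\}$ | becomes reset | no change | becomes reset |
| $\{v,w\}$ is selected | no change | $\ell\to\ell+1$; becomes mixed if $v$ moves | becomes mixed; $\ell\to(\ell-115)^++1$ if $w$ moves |

These rules maintain the bounds

$$d_w\ge\kappa^\ell\ \text{ always},\qquad d_v\ge\kappa^\ell\ \text{ if mixed},\qquad d_v\ge\kappa^{(\ell-115)^+}\ \text{ if boosted}.$$

For the first row, the move replaces $d_v$ by $\min\{2,(1+\beta)d_v\}$, and $\beta\ge\kappa^{-115}$. For the last row, a positive move gives a convex combination of $d_v$ and $d_w$ with both coefficients at least $\kappa$.

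Let $\phi=\ell+4\cdot\mathbf 1_{\rm reset}-56\cdot\mathbf 1_{\rm boosted}$. Its increments are at most $60$ in absolute value. The links of $v$ other than $\{v,w\}$ have total weight at most $3$. If $Z\ge N/4$, $\ell\ge115$ and $f\ge181$, then

$$
\mathcal L\phi\le\begin{cases}q(3\cdot4-56/4)\le-1&\text{if mixed},\\ f(1-4q)\le-1&\text{if reset},\\ 3\cdot60+f(56-114q)\le-1&\text{if boosted}.\end{cases}
$$

Define $F$ by $F(0)=0$ and $F'(t)=\min\{1,(t-120)^+/L\}$. If $F'(\phi)>0$, then $\ell\ge115$. Since $F'$ is $1/L$-Lipschitz, for $Z\ge N/4$ we get

$$\mathcal LF(\phi)\le-\mathbf 1_{\{\phi\ge120+L\}}+1800(f+3)/L .$$

Also $\mathcal L\mathbf 1_{\rm reset}\le3-(f/2)\mathbf 1_{\rm reset}$.

Put $\chi=F(\phi)+(2/f)\mathbf 1_{\rm reset}$. Let $I=1$ exactly when the phase is reset or $\phi\ge120+L$. Choosing $f=\max\{181,12/\varepsilon\}$ and $L=3600(f+3)/\varepsilon$ gives (c). If $I=0$, then $\ell<176+L$, so (b) holds with $4\eta=\kappa^{176+L}$. Part (a) is immediate. $\square$

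**Step 2: an energy for the wing.** Define

$$h(d)=\frac{d^r}{d^r+\eta^r},\qquad \Lambda=8\big(1+(2/\eta)^r\big),\qquad g(d)=d^2+\Lambda h(d),$$

$$\Psi=\sum_{j\in\rm core}d_j^2+\sum_{i\in\rm fringe}g(d_i).$$

Let $\bar d$ be the core average and $\Gamma=\sum_{j\in\rm core}(d_j-\bar d)^2$. Call a fringe node *near* if $d_i<2\eta$, and *far* otherwise. Let $S$ be the sum of $g(d_i)$ over near nodes, and let $N_{\rm far}$ be the number of far nodes. Both $S$ and $N_{\rm far}$ are at most $\Psi$.

We bound the contributions to $(N/q)\mathcal L\Psi$.

*Squares under positive links.* By (A1), these contribute at most

$$-\nu K\Gamma-\nu\sum_{i\in\rm fringe}(d_i-\bar d)^2+4,$$

where the last term accounts for the bridge.

*The function $h$ under positive links.* Put $\rho=1-\alpha/2$. When $i$ moves toward a core node $j$, its new distance is at most $\rho d_i$ if $d_j\le d_i/2$, and at most $2d_j$ otherwise. So the contribution is at most

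$$\Lambda\sum_{i\in\rm fringe}\big(h(\rho d_i)-h(d_i)\big)+\Lambda\sum_{j\in\rm core}h(2d_j).$$

We have $h(2d)\le(2d/\eta)^4$ and $d_j^4\le8\bar d^4+32(d_j-\bar d)^2$. The second term is therefore at most $C_1(N\bar d^4+\Gamma)$, where $C_1=512\Lambda\eta^{-4}$. Every summand of the first term is nonpositive.

*Negative links at near nodes.* If $I=0$, the move pins the node, by (A4) and Lemma 3(b). In every case it multiplies $g(d_i)$ by at most $M$. The total contribution is at most $(MI-1)S$.

*Negative links at far nodes.* Let $u=(d_i/\eta)^r$, so that $16\le u\le(2/\eta)^r$. The move increases $g(d_i)$ by at most $4+\Lambda/(1+u)$. Adding this node's term $\Lambda(h(\rho d_i)-h(d_i))$ and using $\rho^r\le1/4$, we get at most

$$4+\Lambda\Big(\frac2{1+u}-\frac4{4+u}\Big)\le4-\frac\Lambda{1+u}\le-4 .$$

Now choose $K=(C_1+1)/\nu$ and put

$$\mathcal E=\tfrac12S+4N_{\rm far}+\nu\sum_{i\in\rm fringe}(d_i-\bar d)^2+\Gamma .$$

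There is a constant $C_2$ with $\Psi\le C_2\mathcal E$. Indeed, the fringe part of $\Psi$ is at most $S+(4+\Lambda)N_{\rm far}$. The core part is $\Gamma+N\bar d^2$, and

$$N\bar d^2\le2\sum_{\rm fringe}(d_i-\bar d)^2+2\sum_{\rm fringe}d_i^2 .$$

We also have $N\bar d^4\le\Psi^2/N$. Put $\delta=\min\{1/32,1/(4C_1C_2)\}$. Whenever $\Psi\le2\delta N$, the contributions sum to

$$\frac Nq\mathcal L\Psi\le\Big(MI-\frac12\Big)S-\frac{\Psi}{2C_2}+4. \tag{1}$$

**Step 3: closing the estimates.** Define

$$Y_1=\Psi+\frac{qM}{N}S\chi,\qquad Y_2=N-Z+q\chi,\qquad Y_3=\chi .$$

All three start at zero. Let $\sigma$ be the first time at which $Y_1>2\delta N$, $Y_2>3N/4$ or $Y_3>\delta'N$. The constant $\delta'\le\min\{1/20,1/M\}$ is fixed below.

Before $\sigma$ we have $Z\ge N/4$ and $\Psi\le2\delta N$, so Lemma 3(c) and (1) apply. The increments of all three processes are bounded by a constant, and so is the total weight. To use Lemma 1 it therefore suffices to show that each process has $\mathcal LY_i\le-1/C$ in an interval of length at least $N/C$ below its threshold.

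*The process $Y_1$.* Since $S$ has bounded increments,

$$\mathcal L(S\chi)\le S(\varepsilon-I)+C(\chi+1).$$

Combine this with (1) and $M\varepsilon=1/2$. The terms in $S$ cancel, leaving

$$\mathcal LY_1\le\frac qN\Big(-\frac\Psi{2C_2}+C_3(\chi+1)\Big),$$

with $C_3$ independent of $\delta'$. Before $\sigma$ we have $Y_1\le2\Psi$. Take $\delta'\le\delta/(8C_2C_3)$. Then $\mathcal LY_1\le-q\delta/(16C_2)$ whenever $Y_1\ge\delta N$ and $N$ is large.

*The process $Y_2$.* A pinned node can be unpinned only along a positive link. When $I=0$, a negative move pins any near node. Hence

$$\mathcal L(N-Z)\le q\Big(\frac ZN-(1-I)\frac{N-Z-N_{\rm far}}N\Big)\le q\Big(\frac{2Z+N_{\rm far}}N-1+I\Big).$$

Here $N_{\rm far}\le N/16$. If $Y_2\ge0.7N$, then $Z\le0.35N$, and so

$$\mathcal LY_2\le q\,(0.7+1/16-1+\varepsilon)\le-q/8 .$$

*The process $Y_3$.* If $Y_3\ge\delta'N/2>L$, then $I=1$ and $\mathcal LY_3\le\varepsilon-1$.

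Lemma 1 now gives $\mathbb P(\sigma\le t)\le C(t+1)e^{-N/C}$. Before $\sigma$, at least $N/4$ nodes hold the belief $s$, and $N/4\ge n/40$ for large $n$. A union bound over the two wings completes the proof. $\square$

### D. Proof of Theorem 3

Here $\omega_{ij}=1/\deg(i)+1/\deg(j)$. Fix a wing $s$, write $v=v_s$, and use the distances of (A4). Number the nodes of the wing $1,\dots,N$, starting from the middle of the majority path.

For large $n$, each end of a link of the wing, or of a link from $v$ to the wing, moves at a rate in $[1/6,1]$. Each end of a minority link moves at a rate in $[1/4,1]$.

**Step 1: a weighted energy.** For $\theta\in(0,1]$ put

$$W=\sum_{i=1}^Ne^{\theta i}d_i^2,\qquad \mathcal E=\sum_{i<N}e^{\theta i}(d_i-d_{i+1})^2+\sum_{i:\,d_i\le1}e^{\theta i}d_i^2 .$$

When $\{i,i+1\}$ is selected, the expected change of $W$ is

$$q\alpha e^{\theta i}\Big[(e^\theta-1)(d_i^2-d_{i+1}^2)-(1-\alpha)(1+e^\theta)(d_i-d_{i+1})^2\Big].$$

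The first term in the bracket is at most $(1-\alpha)(d_i-d_{i+1})^2+C\theta^2(d_i^2+d_{i+1}^2)$. The link joining the two wings contributes at most $C$ to $\mathcal LW$.

If $d_v=2$, a negative move never increases $d_i$, and for $d_i\le1$ it multiplies $d_i$ by at most $(1-\beta)^+$. Thus, when $d_v=2$,

$$\mathcal LW\le C\theta^2W-\mathcal E/C+C,$$

with constants independent of $\theta$.

Suppose also that $d_N\le1$. A maximal run of indices with $d>1$ then ends at some $i<N$, and it contributes at most $8e^{\theta i}/\theta$ to $W$. At its end,

$$1<d_i^2\le2(d_i-d_{i+1})^2+2d_{i+1}^2,\qquad d_{i+1}\le1 .$$

Summing over runs gives $W\le17\mathcal E/\theta$. We can therefore fix $\theta$ and $\lambda_0>0$ such that

$$\mathcal LW\le-\lambda_0W+C\qquad\text{whenever } d_v=2\text{ and }d_N\le1. \tag{2}$$

Let $\Delta W$ be the increment of $W$, and put $u=\Delta W/(1+W)$. The increment of $\log(1+W)$ is at most $u$. Each link changes $W$ by at most a constant times the terms of $W$ at its ends, except that the link between the wings adds at most a constant. Hence in every state

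$$-1\le u\le C,\qquad \langle|u|\rangle\le C,\qquad\langle u^2\rangle\le C. \tag{3}$$

**Step 2: the dissenter returns quickly to the opposite boundary.** Let $L=\varepsilon\sqrt n$, with $\varepsilon>0$ fixed below. Let $\ell=\lceil C_0L\rceil$, where $C_0$ is so large that for all $L\ge1$,

$$e^{(L-\theta\ell)/2}\le\alpha e^{-L},\qquad(1+\beta/2)^\ell\alpha e^{-L}\ge1 .$$

For now, suppose that

$$W\le e^L\quad\text{and}\quad d_w\ge2e^{-L}. \tag{4}$$

Then $d_i\le\alpha e^{-L}$ for all $i>\ell$. After $v$ moves toward $w$, we have $d_v\ge2\alpha e^{-L}$. From such a value, each move away from a node $i>\ell$ multiplies $d_v$ by at least $1+\beta/2$, or takes it to $2$. So $\ell$ such moves in a row give $d_v=2$. This value persists until $v$ next moves toward $w$.

We record this with a counter $z\in\{0,\dots,\ell\}\cup\{\infty\}$, initially $0$.

- Whenever $v$ moves toward $w$, set $z=\ell$.
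- If $0<z\le\ell$ and $v$ moves away from $i>\ell$, decrease $z$ by one.
- If $0<z\le\ell$ and $v$ moves away from $i\le\ell$, set $z=\infty$.

As long as (4) has held, $z=0$ implies $d_v=2$. Put $I=\mathbf 1_{\{z\ne0\}}$ and $\gamma=72\ell/n$. We will choose $\varepsilon$ so that $\gamma\ell\le1/2$.

Let $\chi=\gamma z$ for finite $z$, and $\chi=1$ for $z=\infty$. For large $n$ we have $N-\ell\ge n/3$, and therefore

$$
\mathcal L\chi\le\begin{cases}\gamma\ell&\text{if }z=0,\\ \gamma\ell+\ell-\gamma(N-\ell)/6\le\gamma\ell-3\ell&\text{if }0<z\le\ell,\\ -(1-\gamma\ell)/4\le-1/8&\text{if }z=\infty .\end{cases}
$$

Let $R$ equal $0$, $\ell$ and $1$ in these three cases, so that $I\le R$. Since $\gamma^2N\le72\gamma\ell$, we obtain

$$\mathcal L\chi\le\gamma\ell-R/8,\qquad\langle(\Delta\chi)^2\rangle\le C(1+R). \tag{5}$$

**Step 3: closing the estimates.** By (2) and (3), there are constants $W_0$ and $C_1$ such that, as long as (4) has held and $W\ge W_0$,

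$$\langle u\rangle\le-\lambda_0/2+C_1I .$$

Put $k_0=\log(1/\kappa)$ and $H=8(C_1+3k_0+1)$. None of these constants depends on $\varepsilon$. Fix $\varepsilon$ so small that, for large $n$,

$$H\gamma\ell\le\min\{\lambda_0/4,\ k_0/2,\ 1\}.$$

Define

$$Y_1=\log(1+W)+H\chi,\qquad Y_2=\log(2/d_w)+H\chi,$$

and let $\sigma$ be the first time at which either exceeds $L$. Before $\sigma$, condition (4) holds. Both processes start below $L/2$, and their increments are bounded above by a constant.

If $Y_1\ge L/2$, then $W\ge W_0$ for large $n$. The increment of $Y_1$ is at most $D_1=u+H\Delta\chi$, and (5) gives

$$\langle D_1\rangle\le-\lambda_0/4-R .$$

If $Y_2\ge L/2$, then $\log(2/d_w)\ge13k_0$ for large $n$. Every move of $w$ increases this logarithm by at most $k_0$. When $z=0$, a move of $w$ toward $v$ gives $d_w\ge2\alpha$, which lowers the logarithm by at least $12k_0$.

Let $u'=-12k_0$ for such a move, $u'=k_0$ for any other move of $w$, and $u'=0$ otherwise. Then $\langle u'\rangle\le-k_0+3k_0I$. The increment of $Y_2$ is at most $D_2=u'+H\Delta\chi$, and

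$$\langle D_2\rangle\le-k_0/2-R .$$

Both $D_i$ are bounded, and $\langle D_i^2\rangle\le C(1+R)$ by (3) and (5). Lemma 1, with $y_0=L/2$ and $y_1=L$, yields

$$\mathbb P(\sigma\le t)\le C(t+1)e^{-\sqrt n/C}.$$

Before $\sigma$, every node $i>\ell$ has $d_i\le\alpha e^{-L}$. A union bound over the two wings completes the proof. $\square$
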